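\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\wo}{w^\ast}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dse}{\textsc{DSE}}

\title{How Good Are Innovation Outliers?\\ Sharp Rates for Autoregression under Oblivious Corruption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

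\begin{abstract}
We determine how accurately a Gaussian AR($d$) model can be estimated when an oblivious adversary corrupts all but a fraction $\alpha$ of its $n$ innovations by arbitrary amounts. Consistent estimation is possible if and only if $\alpha\sqrt{\log n}\to\infty$, so almost all innovations may be corrupted. The minimax error is of order $\min\{\sqrt d/\log n,\,1/\sqrt{\log n}\}$ when the clean innovations form a majority, and $1/(\alpha\sqrt{\log n})$ when they form a minority. Locally, every model has its own critical fraction, at which the rate jumps from $1/\log n$ to $1/\sqrt{\log n}$. This fraction depends on the arithmetic of the poles: for an AR(2) cycle of frequency $\pi x$, it is $1/q$ if $x=p/q$ in lowest terms, and $0$ if $x$ is irrational. Our estimator attains all these rates and runs in nearly linear time for fixed $d$.
\end{abstract}

\section{Introduction}
Outliers can enter an autoregression in two ways \cite{Fox}. An additive outlier spoils one observation. An innovation outlier enters the recursion itself,
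\begin{equation}\label{eq:model}
y_t=\sum_{j=1}^d \wo_jy_{t-j}+\sigma z_t+b_t,\qquad z_t\sim\cN(0,1)\ \text{i.i.d.},\quad t=1,\dots,n,
\end{equation}
and is carried forward by the dynamics.

Bhatia, Jain, Kamalaruban and Kar \cite{BJKK} studied consistent estimation, in regression and in time series, when the corruptions are placed without looking at the data. They recall that innovation outliers are traditionally regarded as ``good'', and they concentrate on additive ones. Yet their algorithm starts by rewriting the additive model as \eqref{eq:model} with a sparse $b$, which is also their regression model with lagged responses as covariates. This suggests a question that they leave aside: \emph{how good are innovation outliers, if an oblivious adversary chooses them?}

There are two natural benchmarks. Suppose a fraction $\alpha$ of the points is clean. In regression with independent Gaussian covariates, the optimal error is $\sqrt{d/n}/\alpha$, even for very small $\alpha$ \cite{dNS}. With additive outliers in a time series, consistency is impossible at $\alpha=1/2$, because drowning every second observation in noise makes the AR(1) coefficients $w$ and $-w$ indistinguishable.

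We show that innovation outliers follow neither benchmark. They are good in that the breakdown point is one: any $\alpha\gg1/\sqrt{\log n}$ allows consistent estimation, and this threshold is sharp. They are bad in that any fixed fraction of them makes the optimal rate logarithmic. Theorem~\ref{thm:global} gives that rate, up to constants independent of $d$, on both sides of a phase transition at $\alpha=1/2$.

The value $1/2$ is only the worst case. Theorem~\ref{thm:local} shows that near any given model $w$ the transition occurs at an explicit critical density $\alpha_c(w)\in[0,1/2]$. It is zero for almost every model. It is positive exactly when the order is overspecified or two distinct poles have a ratio that is a root of unity, as happens in seasonal models. For example, an AR(2) model of monthly data with an annual cycle has $\alpha_c=1/6$.

The upper bounds rest on one observation. The adversary can move the mean of a residual but cannot reduce its variance, and deconvolution measures that variance to accuracy $1/\log n$. A wrong parameter inflates the variance of a single residual to second order in the error. It inflates the variance of a sum or difference of two residuals to first order, unless their distance is a zero of a certain linear recurrence. So the rate depends on which distances must occur between clean times. For the lower bounds, we turn small dense Gaussian corruptions into sparse ones without visibly changing the law of the trajectory.

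\textbf{Paper Organization}: Section~\ref{sec:global} presents the estimator and the minimax rates. Section~\ref{sec:local} treats the critical density. The proofs are in the appendices.

\section{Related Works}
\textbf{Time Series}: The good reputation of innovation outliers comes from models with i.i.d.\ heavy-tailed innovations, where M-estimators converge at the rate $n^{-1/2}$ or faster \cite{DM,DKL}. An oblivious $b$ may instead have any serial structure. Related attacks are studied in system identification. Yalcin et al.\ \cite{YZLA} tolerate a corrupted majority in noiseless systems under distributional assumptions on the attacks. Kim and Lavaei \cite{KL} analyze the Huber estimator, with error $O(n^{-1/2})$ under independent centered noise and a constant error bound under attacks that occur with probability below $1/2$. Corruption of the observed states, a different model, is studied in \cite{RT}. The time series result of \cite{BJKK} concerns $O(n/(d\log n))$ additive outliers. We know of no earlier consistent estimator for \eqref{eq:model} with a constant fraction of arbitrary oblivious $b_t$, and of no matching lower bounds.

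\textbf{Robust Regression}: Consistency under oblivious outliers was established in \cite{TJSO,BJKK} and extended to vanishing $\alpha$ in \cite{SBRJ,dNS}. These results use covariates that are independent of the corruptions, or corruptions with independent symmetric signs. In \eqref{eq:model}, the adversary also controls the means of the covariates.

\textbf{Null Estimation}: For independent observations $\cN(\theta+b_i,\sigma^2)$ with sparse $b$, Fourier methods for estimating $(\theta,\sigma^2)$ were developed by Cai and Jin \cite{CJ}. Kotekal and Gao \cite{KG} found the minimax rates, which are $1/\sqrt{\log n}$ for $\theta$ and $1/\log n$ for $\sigma^2$ at a fixed outlier fraction below $1/2$. This is the closest work in technique. Our kernel is the one Jin \cite{Jin} uses to estimate the proportion of null effects, and the lower bounds in \cite{CJ,KG} also match characteristic functions at low frequencies. Here the matching must hold for the joint law of a dependent trajectory, with corruptions that are sparse after two different filters.

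\section{Robust Estimation under Innovation Outliers}\label{sec:global}
\textbf{Problem Formulation and Notation}: We observe $y_{1-d},\dots,y_n$ from \eqref{eq:model}. The initial values and $b\in\R^n$ are arbitrary, subject to $b_t=0$ for at least $\alpha n$ times $t$, which we call \emph{clean}. As in \cite{SBRJ,dNS}, oblivious means that $b$ is independent of $z$, in its values as well as its support. The same is assumed of the initial values, jointly with $b$. By conditioning, we take them all to be deterministic.

Let $A_w(\zeta)=1-\sum_jw_j\zeta^j$. We call $w$ \emph{stable} if $A_w$ has no zero in the closed unit disc. Fix $\kappa\ge2$ and put
\[
\cW_\kappa=\{w\in\R^d:\ \kappa^{-1}\le|A_w(\zeta)|\le\kappa\ \text{ for all }|\zeta|\le1\}.
\]
This bounds the spectral density above and below, as in \cite{BJKK}, and implies $\norm w_2\le\kappa$. The noise level $\sigma\in[\kappa^{-1},\kappa]$ is unknown. For $U\subseteq\cW_\kappa$, the minimax error $\cR_n(U,\alpha)$ is the infimum of all $r$ such that some estimator satisfies $\P(\norm{\hat w-\wo}_2\le r)\ge3/4$ on every instance with $\wo\in U$.

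For a power series $f$, let $\norm f_1$ be the sum of the absolute values of its coefficients, and let $[f]$ be the $n\times n$ lower triangular Toeplitz matrix of multiplication by $f$. Then $[f][f']=[ff']$ for any two series $f,f'$, and the operator norm satisfies $\norm{[f]}\le\sup_{|\zeta|\le1}|f(\zeta)|\le\norm f_1$. For $\Delta\in\R^d$, define the \emph{response} $g_h(\Delta;w)$ by
\[
g(\zeta)=\sum_{h\ge1}g_h(\Delta;w)\zeta^h=\frac{\sum_{j=1}^d\Delta_j\zeta^j}{A_w(\zeta)}.
\]
Multiplying by $A_w$ and comparing the first $d$ coefficients gives, for $w\in\cW_\kappa$,
\begin{equation}\label{eq:invert}
\norm\Delta_2\le\kappa\norm{g_{1:d}}_2,\qquad g_{1:d}=(g_1,\dots,g_d).
\end{equation}
Let $x_t=(y_{t-1},\dots,y_{t-d})^\top$ and $r_t(w)=y_t-\ip w{x_t}$. With $g_h=g_h(\wo-w;\wo)$, we have $A_w/A_{\wo}=1+g$, and hence
\begin{equation}\label{eq:res}
r_t(w)=\mu_t(w)+\sigma\Big(z_t+\sum_{h=1}^{t-1}g_hz_{t-h}\Big),\qquad \mu_t(w)=b_t+\ip{\wo-w}{\E x_t}.
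\end{equation}
The means $\mu_t(w)$ are deterministic and affine in $w$, but may be arbitrarily large.

\subsection{\dse: A Deconvolution Approach to Consistent Estimation}
Like an S-estimator \cite{RY}, \dse\ looks for the parameter whose residuals have the smallest robust scale. It measures scale with the oscillating kernel
\[
K(r)=\int\chi(\omega)e^{\omega^2/2}\cos(\omega r)\,d\omega,\qquad \chi(\omega)=\frac1\ell\Big(1-\frac{|\omega|}\ell\Big)_+,\qquad \ell=\tfrac12\sqrt{\log n}.
\]
For $R\sim\cN(\mu,v)$,
\begin{equation}\label{eq:kernel}
\E K(R)=\int\chi(\omega)e^{-\omega^2(v-1)/2}\cos(\omega\mu)\,d\omega.
\end{equation}
At $v=1$ this equals $\sin^2(\ell\mu/2)/(\ell\mu/2)^2$, which is nonnegative and is $1$ at $\mu=0$. When $v-1\gg\ell^{-2}$, it is small whatever $\mu$ is. For a scale $s$ and a lag $h\ge1$, define the scores
\[
T_0(w,s)=\frac1n\sum_{t=d+1}^nK\Big(\frac{r_t(w)}s\Big),\qquad
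T_h^\pm(w,s)=\frac1n\sum_{t=h+1}^nK\Big(\frac{r_t(w)\pm r_{t-h}(w)}{\sqrt2\,s}\Big),\qquad T_h=\min(T_h^+,T_h^-).
\]

\begin{definition}[Admissible Test]
A \emph{test} consists of a family $\cL$ of sets of lags in $[1,n^{1/4}]$ and constants $\tau>0$ and $\eta\in(0,1/4]$. It \emph{accepts} $(w,s)$ if $T_0(w,s)\ge\alpha/2$ and there is $L\in\cL$ with $T_h(w,s)\ge\tau$ for all $h\in L$. It is \emph{admissible} if for every $Q\subseteq[n]$ with $|Q|\ge(1-\eta)\alpha n$ there is $L\in\cL$ with $|Q\cap(Q+h)|\ge2\tau n$ for all $h\in L$.
\end{definition}

Since the $x_t$ are unbounded, no fixed grid of parameters is fine enough. Algorithm~\ref{alg} therefore builds its grids from small random subsamples. It uses
\[
\rho=(\log n)^{-3},\qquad \rho'=\frac{\rho}{d\log n},\qquad m=\lceil4d/\eta\rceil,\qquad \cS=\{\kappa^{-1}(1+\rho)^j:j\ge0\}\cap[0,2\kappa].
\]

\begin{algorithm}[h]
\caption{\dse: Deconvolved Scale Estimation}\label{alg}
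\begin{algorithmic}[1]
\REQUIRE Series $y$, order $d$, parameters $\alpha$ and $\kappa$, admissible test $(\cL,\tau,\eta)$
\FOR{$\lceil2\alpha^{-m}\log n\rceil$ rounds}
\STATE Draw $t_1,\dots,t_m$ independently and uniformly from $[n]$
\STATE $V\leftarrow I+\sum_ix_{t_i}x_{t_i}^\top$, \quad $\bar w\leftarrow V^{-1}\sum_ix_{t_i}y_{t_i}$
\STATE List all $w=\bar w+V^{-1/2}u$ with $u\in(\rho'/\sqrt d)\Z^d$, $\norm u_\infty\le m\log n$ and $\norm w_2\le2\kappa$
\ENDFOR
\STATE Among the accepted pairs $(w,s)$ with $w$ listed and $s\in\cS$, find one with the smallest $s$
\STATE \textbf{return} its $w$, or $0$ if no pair is accepted
\end{algorithmic}
\end{algorithm}

For $\alpha\ge1/\sqrt{\log n}$ and the tests used below, \dse\ takes $n(d\log n)^{O(d)}$ arithmetic operations and evaluations of $K$. This is nearly linear for fixed $d$. We do not know whether the dependence on $d$ can be made polynomial.

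\subsection{Consistency and Optimality Guarantees}
\begin{theorem}\label{thm:global}
Fix $\kappa\ge2$ and $\gamma\in(0,1/4)$. For $n\ge n_0(\kappa,\gamma)$ and $1\le d\le n^{1/4}$,
\[
\cR_n(\cW_\kappa,\alpha)\asymp
\begin{cases}
\min\Big\{\dfrac{\sqrt d}{\log n},\ \dfrac1{\sqrt{\log n}}\Big\}&\text{if }\ \frac12+\gamma\le\alpha\le1-\gamma,\\[3mm]
\min\Big\{1,\ \dfrac1{\alpha\sqrt{\log n}}\Big\}&\text{if }\ 0<\alpha\le\frac12-\gamma,
\end{cases}
\]
with constants depending only on $\kappa$ and $\gamma$. For $\alpha\ge1/\sqrt{\log n}$, \dse\ attains the upper bounds with probability at least $1-3/n$. The lower bounds hold even if $\sigma=1$ is known.
\end{theorem}
As $\cR_n$ is nonincreasing in $\alpha$, it tends to zero if and only if $\alpha\sqrt{\log n}\to\infty$. In the second regime, the rate is that of oblivious regression with $n/d$ replaced by $\log n$.

\textbf{Upper bounds}: In the next two lemmas, $\wo\in\cW_\kappa$, $d\le n^{1/4}$, $\alpha\ge1/\sqrt{\log n}$, the test is admissible, and $n$ is large in terms of $\kappa,\tau,\eta$. Call $w$ \emph{good} if $\norm{w-\wo}_2\le\rho$ and $|\mu_t(w)|\le\rho$ for at least $(1-\eta)\alpha n$ times $t$.

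\begin{lemma}\label{lem:scores}
With probability at least $1-1/n$, the following hold for all $\norm w_2\le2\kappa$ and all $s\in\cS$ with $s\le(1+\rho)\sigma$. Here $g_h=g_h(\wo-w;\wo)$.
\begin{enumerate}
\item[(a)] $T_0(w,s)\le\dfrac4{\ell\norm{g_{1:d}}_2}+n^{-1/9}$, and $T_h(w,s)\le\dfrac4{\ell\sqrt{|g_h|}}+n^{-1/9}$ for $1\le h\le n^{1/4}$.
\item[(b)] If $w$ is good and $s\ge\sigma$, then $(w,s)$ is accepted.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:list}
With probability at least $1-2/n$, \dse\ lists a good $w$.
\end{lemma}

On these two events the selected scale is at most $(1+\rho)\sigma$. By part (a), the output $\hat w$ then has a response $g_h=g_h(\wo-\hat w;\wo)$ with
\begin{equation}\label{eq:output}
\norm{g_{1:d}}_2\le\frac{32}{\alpha\sqrt{\log n}}\qquad\text{and}\qquad \max_{h\in L}|g_h|\le\frac{256}{\tau^2\log n}\quad\text{for some }L\in\cL.
\end{equation}

\textbf{Lower bounds}: Two models are easy to confuse if the adversary may add dense Gaussian corruptions, since only the covariances have to agree. The next lemma makes such corruptions sparse wherever their variance is small.

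\begin{lemma}[Sparsification]\label{lem:sparse}
Let $\varepsilon\in(0,1/4]$ and $B=2\sqrt{\log n}/\varepsilon$. Let $f$ be a real power series with $f(0)=1$, $\norm{f-1}_1\le\varepsilon$ and $\norm{1/f-1}_1\le\varepsilon$, and put $F=[f]$. Suppose $\Sigma^0,\Sigma^1\succeq0$ satisfy
\begin{equation}\label{eq:match}
F(I+\Sigma^0)F^\top=I+\Sigma^1.
\end{equation}
Then there are random vectors $b^0,b^1$, independent of $z\sim\cN(0,I_n)$, such that
\[
\TV\big(z+b^0,\ F^{-1}(z+b^1)\big)\le\frac4n\qquad\text{and}\qquad \P(b^i_t=0)\ge\frac{1-3\varepsilon}{\sqrt{1+B^2\Sigma^i_{tt}}}\quad\text{for all }i,t.
\]
\end{lemma}
Every lower bound in this paper comes from a choice of $f$, $\Sigma^0$ and $\Sigma^1$. See Appendices~\ref{app:upper} and~\ref{app:lower} for the proof of Theorem~\ref{thm:global}.

\section{The Critical Density of a Model}\label{sec:local}
\textbf{Problem Formulation and Notation}: We now fix $d$, $\alpha$ and a stable $w^0$, and ask for the rate in a neighbourhood of $w^0$. By \eqref{eq:output}, two clean times at distance $h$ detect an error $\Delta$ to first order unless $g_h(\Delta;w^0)=0$. This leads to the following definition.

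\begin{definition}[Blind Sets]
A finite set $J\subset\Z$ is \emph{blind} for $w$ if there is $\Delta\ne0$ with $g_{t-s}(\Delta;w)=0$ for all $s<t$ in $J$. Let $N_w(H)$ be the largest size of a blind subset of $[H]$. The \emph{critical density} of $w$ is
\[
\alpha_c(w)=\lim_{H\to\infty}\frac{N_w(H)}H=\inf_{H\ge1}\frac{N_w(H)}H.
\]
\end{definition}
Subsets and translates of blind sets are blind. Hence $N_w$ is subadditive, and the limit exists and equals the infimum.

\subsection{Local Optimality Guarantees}
\begin{theorem}\label{thm:local}
Let $w^0$ be stable, let $\kappa$ be so large that $w^0$ is interior to $\cW_\kappa$, and let $\alpha\in(0,1)$. For every sufficiently small ball $U$ centered at $w^0$, as $n\to\infty$,
\[
\cR_n(U,\alpha)\asymp\begin{cases}1/\log n&\text{if }\alpha>\alpha_c(w^0),\\ 1/\sqrt{\log n}&\text{if }\alpha<\alpha_c(w^0).\end{cases}
\]
The constants may depend on $w^0$, $\alpha$ and $\kappa$. Both upper bounds are attained by \dse\ with a suitable test.
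\end{theorem}

The critical density is governed by the \emph{poles} of $w$, the reciprocals of the roots of $A_w$.

\begin{proposition}\label{prop:ac}
Let $w$ be stable.
\begin{enumerate}
\item[(a)] $\alpha_c(w)\le1/2$, with equality if $w_d=0$.
\item[(b)] Suppose $w_d\ne0$. If $\lambda^q=\lambda'^q$ for two distinct poles and an integer $q\ge2$, then $\alpha_c(w)\ge1/q$. If no ratio of distinct poles is a root of unity, then $\alpha_c(w)=0$.
\item[(c)] Suppose $d=2$ and the poles are $re^{\pm i\pi x}$ with $0<r,x<1$. Then $\alpha_c(w)=1/q$ if $x=p/q$ in lowest terms, and $\alpha_c(w)=0$ if $x$ is irrational.
\end{enumerate}
\end{proposition}

Thus almost every model can be estimated at the rate $1/\log n$ for every fixed $\alpha>0$. When the clean times are a minority, fitting a single superfluous lag slows the rate to $1/\sqrt{\log n}$. Our results do not determine the rate at the boundary $\alpha=\alpha_c$, or its dependence on $1-\alpha$ as $\alpha\to1$. See Appendix~\ref{app:local} for the proofs.

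{\small
\begin{thebibliography}{99}
\bibitem{BJKK} K.~Bhatia, P.~Jain, P.~Kamalaruban and P.~Kar. Efficient and consistent robust time series analysis. arXiv:1607.00146, 2016.
\bibitem{Boas} R.~P. Boas. \emph{Entire Functions}. Academic Press, 1954.
\bibitem{CJ} T.~T. Cai and J.~Jin. Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. \emph{Ann. Statist.}, 38, 2010.
\bibitem{CLMMPS} M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng and A.~Sidford. Uniform sampling for matrix approximation. \emph{ITCS}, 2015.
\bibitem{DKL} R.~A. Davis, K.~Knight and J.~Liu. M-estimation for autoregressions with infinite variance. \emph{Stochastic Process. Appl.}, 40, 1992.
\bibitem{DM} L.~Denby and R.~D. Martin. Robust estimation of the first-order autoregressive parameter. \emph{J. Amer. Statist. Assoc.}, 74, 1979.
\bibitem{dNS} T.~d'Orsi, G.~Novikov and D.~Steurer. Consistent regression when oblivious outliers overwhelm. \emph{ICML}, 2021.
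\bibitem{Fox} A.~J. Fox. Outliers in time series. \emph{J. Roy. Statist. Soc. B}, 34, 1972.
\bibitem{Jin} J.~Jin. Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. \emph{J. Roy. Statist. Soc. B}, 70, 2008.
\bibitem{KL} J.~Kim and J.~Lavaei. Huber-based robust system identification with near-optimal guarantees across independent and adversarial regimes. arXiv:2603.27586, 2026.
\bibitem{KG} S.~Kotekal and C.~Gao. Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350, 2024.
\bibitem{RY} P.~Rousseeuw and V.~Yohai. Robust regression by means of S-estimators. In \emph{Robust and Nonlinear Time Series Analysis}, Springer, 1984.
\bibitem{RT} A.~K. Ruwanpathirana and H.~Tyagi. RobustLDS: learning linear dynamical systems under adversarial corruptions. arXiv:2610.11906, 2026.
\bibitem{SBRJ} A.~S. Suggala, K.~Bhatia, P.~Ravikumar and P.~Jain. Adaptive hard thresholding for near-optimal consistent robust regression. \emph{COLT}, 2019.
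\bibitem{Sz} E.~Szemer\'edi. On sets of integers containing no $k$ elements in arithmetic progression. \emph{Acta Arith.}, 27, 1975.
\bibitem{TJSO} E.~Tsakonas, J.~Jald\'en, N.~D. Sidiropoulos and B.~Ottersten. Convergence of the Huber regression M-estimate in the presence of dense outliers. \emph{IEEE Signal Process. Lett.}, 21, 2014.
\bibitem{Widrow} B.~Widrow. A study of rough amplitude quantization by means of Nyquist sampling theory. \emph{IRE Trans. Circuit Theory}, 3, 1956.
\bibitem{YZLA} B.~Yalcin, H.~Zhang, J.~Lavaei and M.~Arcak. Exact recovery for system identification with more corrupt data than clean data. arXiv preprint, 2023.
\end{thebibliography}
}

\appendix

\section{Supplementary Material for the Upper Bounds}\label{app:upper}
In this appendix, $C$ denotes constants that depend only on $\kappa$.

\subsection{Analysis of the Scores}
\begin{proof}[Proof of Lemma~\ref{lem:scores}]
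\emph{Uniform concentration.} We first show that, with probability at least $1-1/n$, all the scores $T_0$ and $T_h^\pm$ are within $n^{-1/9}$ of their expectations, simultaneously for $\norm w_2\le2\kappa$, $s\in\cS$ and $h\le n^{1/4}$.

Since $e^{\ell^2/2}=n^{1/8}$, we have $|K|\le n^{1/8}$ and $|K'|\le\ell n^{1/8}$. One integration by parts gives $|rK(r)|\le(\ell+2/\ell)n^{1/8}\le n$. Fix $s$ and one of the scores. By \eqref{eq:res} it has the form
\[
T(w)=\frac1n\sum_tK\big(\nu_t(w)+(M_wz)_t\big),
\]
where $\nu_t(w)$ and the matrix $M_w$ are deterministic and affine in $w$. The noise part of $r(w)$ is $\sigma[A_w][1/A_{\wo}]z$, so $\norm{M_w}\le C\sqrt d$ and $\norm{M_w-M_{w'}}\le C\norm{w-w'}_1$. For fixed $w$, the score is therefore a Lipschitz function of $z$ with constant $C\ell n^{1/8}\sqrt{d/n}$.

Cut the ball $\norm w_2\le2\kappa$ by the hyperplanes $\nu_t(w)=jn^{-4}$ and $w_i=jn^{-4}$, for integers $|j|\le n^8$. An arrangement of $N$ hyperplanes in $\R^d$ has at most $(CN)^d$ faces, so there are at most $n^{Cd}$ pieces. Let $w,w'$ lie in the same piece. Then $\norm{w-w'}_\infty\le n^{-4}$, and for each $t$, either $|\nu_t(w)-\nu_t(w')|\le n^{-4}$ or both values have modulus at least $n^4$. We use the bound on $K'$ in the first case and the bound on $rK(r)$ in the second. This gives $|T(w)-T(w')|\le1/n$ whenever $\norm z_2\le n$. Since $\P(\norm z_2>n)\le e^{-n}$, also $|\E T(w)-\E T(w')|\le2/n$.

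Apply Gaussian concentration at one point of each piece, and take a union bound over pieces, scales, lags and signs. With probability at least $1-1/n$, all deviations are at most
\[
C\ell n^{1/8}\sqrt{d/n}\,\sqrt{d\log n}+3/n\ \le\ Cn^{-1/8}\log n\ \le\ n^{-1/9}.
\]

\emph{Part (a).} For $t>d$, \eqref{eq:res} shows that $r_t(w)$ has variance at least $\sigma^2(1+X)$ with $X=\norm{g_{1:d}}_2^2$. For $t>h$, the coefficients of $z_t$ and $z_{t-h}$ in $(r_t\pm r_{t-h})/\sqrt2$ are $\sigma/\sqrt2$ and $\sigma(g_h\pm1)/\sqrt2$. Choosing the sign of $g_h$, the variance is at least $\sigma^2(1+X)$ with $X=|g_h|$. In both cases, the variance $v$ after division by $s$ satisfies $v-1\ge X/2-2\rho$. By \eqref{eq:kernel} and $\chi\le1/\ell$, each term of the score has expectation at most
\[
\frac{e^{\ell^2\rho}}\ell\int e^{-\omega^2X/4}\,d\omega=\frac{2\sqrt\pi\,e^{\ell^2\rho}}{\ell\sqrt X}\le\frac4{\ell\sqrt X}.
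\]

\emph{Part (b).} Let $Q=\{t:|\mu_t(w)|\le\rho\}$. By Parseval's identity, $\sum_hg_h^2\le\kappa^2\rho^2$, so every argument of $K$ has variance $1+O(\rho)$. Replacing this variance by $1$ changes \eqref{eq:kernel} by $O(\ell^2\rho)=O(\log^{-2}n)$. Hence every term has expectation at least $-O(\log^{-2}n)$, and every term whose times lie in $Q$ has expectation at least $1-O(\log^{-2}n)$. It follows that
\[
T_0\ge\frac{|Q|-d}n-O(\log^{-2}n)\ge\frac\alpha2,\qquad T_h\ge\frac{|Q\cap(Q+h)|}n-O(\log^{-2}n).
\]
Admissibility now gives $L\in\cL$ on which $T_h\ge\tau$.
\end{proof}

\subsection{Analysis of the Candidate List}
\begin{proof}[Proof of Lemma~\ref{lem:list}]
Each $y_t$ has standard deviation at most $\kappa^2$. So with probability at least $1-1/n$, all $t$ satisfy $|z_t|\le3\sqrt{\log n}$ and $\norm{x_t-\E x_t}_2\le C\sqrt{d\log n}$. Fix such data and consider one round. With probability at least $\alpha^m$ all the sampled times are clean. We condition on this, which makes them independent and uniform on the clean set. Then
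\[
V^{1/2}(\bar w-\wo)=V^{-1/2}\Big(\sigma\sum_ix_{t_i}z_{t_i}-\wo\Big)
\]
has norm at most $3\kappa\sqrt{m\log n}+\kappa\le m\log n$. Hence some grid point $w$ has $\norm{V^{1/2}(w-\wo)}_2\le\rho'$. As $V\succeq I$, we have $\norm{w-\wo}_2\le\rho'$, and $w$ is listed.

We next use a leave-one-out argument, as in \cite{CLMMPS}. Let $t$ be a further uniform clean time. The $m+1$ leverages with respect to $V+x_tx_t^\top$ are exchangeable and sum to at most $d$. If $x_t^\top V^{-1}x_t>1$, the leverage of $x_t$ exceeds $1/2$. This therefore has probability at most $2d/(m+1)\le\eta/2$. By Markov's inequality, with probability at least $1/2$ over the sample, a fraction $1-\eta$ of the clean times have $x_t^\top V^{-1}x_t\le1$. At those times,
\[
|\mu_t(w)|\le|\ip{w-\wo}{x_t}|+\rho'\norm{x_t-\E x_t}_2\le\rho'(1+C\sqrt{d\log n})\le\rho.
\]
So each round lists a good point with probability at least $\alpha^m/2$, and all rounds fail with probability at most $1/n$.
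\end{proof}

\subsection{Upper Bounds in Theorem~\ref{thm:global}}
If $\alpha<1/\sqrt{\log n}$, the estimate $0$ has error at most $\kappa$. Otherwise, the test with $\cL=\{\emptyset\}$, $\tau=1$ and $\eta=1/4$ is admissible, and \eqref{eq:invert} and \eqref{eq:output} give error at most $32\kappa/(\alpha\sqrt{\log n})$.

If $\alpha\ge1/2+\gamma$, take $\cL=\{[d]\}$, $\eta=\gamma/2$ and $\tau=\gamma/4$. For $|Q|\ge(1-\eta)\alpha n$ and $h\le d$,
\[
|Q\cap(Q+h)|\ge2|Q|-n-h\ge\gamma n-d\ge2\tau n,
\]
so this test is admissible. Both bounds in \eqref{eq:output} now apply, and the second gives error at most $256\kappa\sqrt d/(\tau^2\log n)$. \qed

\section{Supplementary Material for the Lower Bounds}\label{app:lower}
\subsection{Sampling a Band-Limited Density}
Sampling a band-limited density on a fine lattice preserves its low frequencies. This is the idea behind Widrow's quantization theorem \cite{Widrow}. We need a version in total variation.

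We use the following standard facts \cite[Chapters 6 and 11]{Boas}. Let $p$ be entire of exponential type at most $B'$ and integrable on $\R$. Then its Fourier transform vanishes outside $[-B',B']$, its derivative is integrable on $\R$, it is bounded on horizontal strips, and $\int|p(x+iu)|\,dx\le e^{B'|u|}\int|p(x)|\,dx$. Let $\varphi$ be the standard normal density.

\begin{lemma}\label{lem:sample}
Let such a $p$ be a probability density, let $\Omega\ge B'+2\sqrt{\log n}$, and let $a=2\pi/\Omega$. Then the masses $ap(aj)$ at the points $aj$, $j\in\Z$, form a probability measure $p^a$, and $\TV(p*\varphi,p^a*\varphi)\le2n^{-2}$.
\end{lemma}
\begin{proof}
Since $\Omega>B'$, Poisson summation gives $a\sum_jp(aj)=\int p=1$. Applied to $x\mapsto p(x)\varphi(y-x)$, it gives
\[
(p^a*\varphi)(y)-(p*\varphi)(y)=\sum_{j\ne0}\int p(x)\varphi(y-x)e^{ij\Omega x}\,dx.
\]
In the $j$th term, shift the contour to $\R+iu$ with $u=\operatorname{sign}(j)(|j|\Omega-B')$. We have $|\varphi(y-x-iu)|=e^{u^2/2}\varphi(y-x)$. So the $L^1(dy)$ norm of this term is at most
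\[
\exp\big(B'|u|-|j|\Omega|u|+u^2/2\big)=e^{-u^2/2}\le n^{-2j^2}.
\]
Summing over $j\neq0$ and halving proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Let $\xi_1,\dots,\xi_n$ be i.i.d.\ with the Fej\'er density $k(x)=\frac B{2\pi}\frac{\sin^2(Bx/2)}{(Bx/2)^2}$. This density has exponential type $B$ and characteristic function $(1-|\omega|/B)_+$. Let $G^i\sim\cN(0,\Sigma^i)$ be independent of $\xi$ and $z$, and put
\[
W^0=F^{-1}\xi+G^0,\qquad W^1=\xi+G^1.
\]
By \eqref{eq:match}, $z+W^0$ and $F^{-1}(z+W^1)$ have the same law.

\emph{Discretization.} Given $G^0$, the vector $W^0$ has density $p(u)=\prod_tk\big((F(u-G^0))_t\big)$. In each variable separately, $p$ is integrable and entire of type at most $B\norm f_1\le(1+\varepsilon)B$. The same holds for $W^1$, with $I$ in place of $F$. Put $\Omega=(1+2\varepsilon)B$ and $a=2\pi/\Omega$. Lemma~\ref{lem:sample} applies to all nonzero one-dimensional sections of $p$, after normalization, because $\varepsilon B=2\sqrt{\log n}$.

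Let $\pi_j$ be the measure with density $p$ with respect to $a$ times counting measure on $a\Z$ in each of the first $j$ coordinates, and Lebesgue measure in the others. By Lemma~\ref{lem:sample}, $\pi_{j-1}$ and $\pi_j$ have the same marginal on the coordinates other than $j$. In particular, each $\pi_j$ is a probability measure. Given those coordinates, their laws in coordinate $j$ are within $2n^{-2}$ of each other after $z_j$ is added. Let $b^i$ have law $\pi_n$ given $G^i$. Summing over $j$ gives $\TV(z+b^i,z+W^i)\le2/n$, which proves the first claim.

\emph{Zeros.} Let $S\subseteq[n]$. Replacing sums by integrals one coordinate at a time shows that $\P(b^i_S=0\mid G^i)$ equals $a^{|S|}$ times the $S$-marginal of $p$ at $0$. This marginal is continuous, since $p$ has a compactly supported Fourier transform and hence equals its convolution with a Schwartz function. Fourier inversion and averaging over $G^i$ give
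\begin{equation}\label{eq:zeros}
\P(b^i_S=0)=\Omega^{-|S|}\int_{\R^S}\E\, e^{\mathrm i\ip\omega{W^i_S}}\,d\omega.
\end{equation}
Write $1/f=1+\sum_{j\ge1}\psi_j\zeta^j$. The characteristic function of $W^0_t$ is
\[
\Big(1-\frac{|\omega|}B\Big)_+e^{-\omega^2\Sigma^0_{tt}/2}\prod_{j=1}^{t-1}\Big(1-\frac{|\psi_j\omega|}B\Big)_+ .
\]
The product is at least $1-\varepsilon$ for $|\omega|\le B$. For $W^1_t$ the product is absent. Hence
\[
\P(b^i_t=0)\ge\frac{1-\varepsilon}{1+2\varepsilon}\ \E\, e^{-B^2\Sigma^i_{tt}Y^2/2},
\]
where $Y$ has density $(1-|y|)_+$. Finally, $|Y|$ is stochastically smaller than $|z_1|$, because $\P(|Y|\le y)\ge y\ge\P(|z_1|\le y)$ on $[0,1]$. So the expectation is at least $(1+B^2\Sigma^i_{tt})^{-1/2}$.
\end{proof}

\subsection{Reduction to Two Models}
Let $w^0,w^1\in U$, and suppose Lemma~\ref{lem:sparse} applies to $f=A_{w^1}/A_{w^0}$. Run \eqref{eq:model} with parameter $w^i$, corruptions $b^i$, $\sigma=1$ and zero initial values. Then $[A_{w^0}]y$ equals $z+b^0$ for $i=0$ and $F^{-1}(z+b^1)$ for $i=1$. So the two laws of $y$ are within $4/n$ in total variation.

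Suppose each $b^i$ has at least $\alpha n$ zeros with probability at least $0.9$. Conditioning on these events gives two mixtures of valid instances at distance at most $0.2+4/n<1/2$. No test can be correct with probability $3/4$ under both, so
\begin{equation}\label{eq:lecam}
\cR_n(U,\alpha)\ge\tfrac12\norm{w^0-w^1}_2.
\end{equation}
The following is a sufficient condition, for any $\gamma\in(0,1)$:
\begin{equation}\label{eq:suff}
\varepsilon=\frac\gamma{60},\qquad\text{and}\qquad \Sigma^0_{tt},\Sigma^1_{tt}\le\frac{\varepsilon^3}{\log n}\ \text{ for at least $(\alpha+\gamma)n$ times $t$}.
\end{equation}
Indeed, at each such time $\P(b^i_t\ne0)\le5\varepsilon\le\gamma/10$. By Markov's inequality, more than $\gamma n$ of these entries are nonzero with probability at most $0.1$.

\subsection{Hiding behind a Blind Set}
\begin{lemma}\label{lem:blind}
Let $J\subseteq[n]$ be blind for a stable $w^0$, with a witness $\Delta$ scaled so that its response has $\norm g_1=1$. Let $0<\delta\le\varepsilon/2$ and $w^1=w^0-\delta\Delta$. Then $f=A_{w^1}/A_{w^0}=1+\delta g$ satisfies the hypotheses of Lemma~\ref{lem:sparse}, with a diagonal $\Sigma^0$ and with $\Sigma^0_{tt},\Sigma^1_{tt}\le19\delta^2$ for all $t\in J$.
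\end{lemma}
\begin{proof}
We have $\norm{f-1}_1=\delta$ and $\norm{1/f-1}_1\le\delta/(1-\delta)\le\varepsilon$. Let $E=[g]$, so that $F=I+\delta E$ and $\norm E\le1$. Let $P$ be the projection onto the coordinates outside $J$. Blindness says exactly that $(I-P)E(I-P)=0$. Therefore, for every $u\in\R^n$,
\[
|u^\top E(I+P)u|=|2u^\top EPu+(Pu)^\top E(I-P)u|\le3\norm u_2\norm{Pu}_2.
\]
Put $\Sigma^0=P+16\delta^2I$ and define $\Sigma^1$ by \eqref{eq:match}. Since $\norm{F^\top u}_2\ge\frac34\norm u_2$,
\[
u^\top\Sigma^1u\ge\norm{Pu}_2^2+2\delta u^\top E(I+P)u+9\delta^2\norm u_2^2\ge(\norm{Pu}_2-3\delta\norm u_2)^2\ge0.
\]
For $t\in J$, we have $\Sigma^0_{tt}=16\delta^2$ and $\Sigma^1_{tt}=16\delta^2+\delta^2\sum_{s<t}g_{t-s}^2(1+\Sigma^0_{ss})\le19\delta^2$.
\end{proof}

\subsection{Lower Bounds in Theorem~\ref{thm:global}}
Throughout, $w^0=0$.

\textbf{A clean minority.} Take $g(\zeta)=\zeta$, for which the set $J$ of odd times is blind. Then $|J|\ge n/2$ and $w^1=(-\delta,0,\dots,0)\in\cW_\kappa$. For $1/32\le\alpha\le1/2-\gamma$, choose $\varepsilon=\gamma/60$ and $19\delta^2=\varepsilon^3/\log n$. Then \eqref{eq:suff} holds, and \eqref{eq:lecam} gives the claim.

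Now let $\alpha<1/32$. By monotonicity in $\alpha$, we may assume $\alpha\ge1/(100\sqrt{\log n})$. Take $\varepsilon=1/4$, so that $B=8\sqrt{\log n}$, and $\delta=1/(100\alpha B)\le1/8$. For $t\in J$,
\[
\P(b^i_t=0)\ge\frac14\Big(1+\frac{19}{10^4\alpha^2}\Big)^{-1/2}\ge4\alpha.
\]
So the expected number of zeros is at least $2\alpha n$. We show that its variance is $O(n)$.

Let $s<t-1$. As $\Sigma^0$ is diagonal and $F$ is bidiagonal, $\Sigma^1$ is tridiagonal. Hence $G^i_s$ and $G^i_t$ are independent. For $i=1$, \eqref{eq:zeros} then shows that the events $b^1_s=0$ and $b^1_t=0$ are independent.

For $i=0$, the variables $W^0_s$ and $W^0_t$ are coupled only through the part $\sum_{j\le s}(-\delta)^{t-j}\xi_j$ of $W^0_t$. Their joint characteristic function and the product of their marginal ones both vanish outside $[-2B,2B]\times[-B,B]$. On that rectangle, deleting the coupling part changes each of the two by at most $2\delta^{t-s}$, because $(1-|\omega|/B)_+$ is bounded by $1$ and is $(1/B)$-Lipschitz. By \eqref{eq:zeros}, the covariance of the two events is at most $32\delta^{t-s}$.

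Chebyshev's inequality now gives at least $\alpha n$ zeros with probability $1-O(1/(\alpha^2n))\ge0.9$. So \eqref{eq:lecam} gives $\cR_n\ge1/(1600\alpha\sqrt{\log n})$.

\textbf{A clean majority.} Let $\alpha\le1-\gamma$. Here we hide a narrow peak in the spectral density. Put
\[
\varepsilon=\frac\gamma{60},\qquad D=\min\{d,\lfloor\log n\rfloor\},\qquad\delta=\frac{\varepsilon^3}{2\log n},\qquad \Phi(\zeta)=\sum_{|j|\le D}\Big(1-\frac{|j|}{D+1}\Big)\zeta^j .
\]
On the unit circle, with its normalized measure, $\Phi\ge0$ and $\int\Phi=1$. The coefficients of $\delta\Phi$ are nonnegative and sum to $\delta(D+1)\le\varepsilon/4$. Hence $\log(1-\delta\Phi)=\sum_{j\in\Z}l_j\zeta^j$ with real $l_j=l_{-j}$ and $\sum_j|l_j|\le\varepsilon/2$. Let
\[
f=\exp\Big(\sum_{j\ge1}l_j\zeta^j\Big),\qquad v=e^{-l_0}\ge1,\qquad\text{so that}\quad |f|^2=v(1-\delta\Phi)\ \text{ on the circle}.
\]
By the Fej\'er--Riesz theorem, a positive trigonometric polynomial of degree $D$ is the squared modulus of a polynomial of degree $D$ with no zero in the closed disc. That polynomial and $f$ are both zero-free and have the same modulus on the circle, so they agree up to a constant. Thus $f=A_{w^1}$ for some $w^1\in\R^d$. Also $\norm{f^{\pm1}-1}_1\le e^{\varepsilon/2}-1\le\varepsilon$, so $w^1\in\cW_\kappa$.

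Take $\Sigma^1=(v-1)I$ and $\Sigma^0=vF^{-1}F^{-\top}-I$. These satisfy \eqref{eq:match}, and $\Sigma^0\succeq0$ because $\norm F^2\le v$. For every $t$,
\[
\Sigma^1_{tt}\le\Sigma^0_{tt}\le\int\frac v{|f|^2}-1=\int\frac{\delta\Phi}{1-\delta\Phi}\le2\delta,
\]
so \eqref{eq:suff} holds. Finally, the nonconstant part of $|f|^2$ is $-v\delta(\Phi-1)$, and therefore
\[
\delta\sqrt{D/2}\le\delta\norm{\Phi-1}_{L^2}\le\norm{|f|^2-1}_{L^2}\le3\norm{f-1}_{L^2}=3\norm{w^1}_2.
\]
Now \eqref{eq:lecam} gives a lower bound of order $\sqrt D/\log n$, as claimed. \qed

\section{Supplementary Material for the Critical Density}\label{app:local}
\subsection{Local Rates}
\begin{proof}[Proof of Theorem~\ref{thm:local}]
Write $\alpha_c=\alpha_c(w^0)$. Since $w^0$ is stable, $\norm{1/A_{w^0}}_1<\infty$. Any $\Delta$ whose response has $\norm g_1=1$ satisfies
\[
\big(\sqrt d\,\norm{1/A_{w^0}}_1\big)^{-1}\le\norm\Delta_2\le\norm{A_{w^0}}_1.
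\]
So $w^1=w^0-\delta\Delta$ is at distance of order $\delta$ from $w^0$, and lies in $U$ once $\delta$ is small.

\emph{The case $\alpha<\alpha_c$.} The upper bound follows from \eqref{eq:invert} and \eqref{eq:output} with $\cL=\{\emptyset\}$. For the lower bound, let $\gamma=\alpha_c-\alpha$. Because $\alpha_c$ is an infimum, $[n]$ contains a blind set of size at least $(\alpha+\gamma)n$. Lemma~\ref{lem:blind} with $\varepsilon=\gamma/60$ and $19\delta^2=\varepsilon^3/\log n$ gives \eqref{eq:suff}, and \eqref{eq:lecam} applies.

\emph{The case $\alpha>\alpha_c$, lower bound.} Let $\gamma=1-\alpha$, $\varepsilon=\gamma/60$ and $\delta=\varepsilon^3/(4\log n)$. Take any $\Delta$ with $\norm g_1=1$, and let $f=1+\delta g$. Put $\Sigma^0=3\delta I$ and $\Sigma^1=(1+3\delta)FF^\top-I$. Then $\Sigma^1\succeq0$ because $(1+3\delta)(1-\delta)^2\ge1$. Also $\Sigma^1_{tt}\le(1+3\delta)(1+\delta^2)-1\le4\delta$. So \eqref{eq:suff} holds, and \eqref{eq:lecam} gives the order $1/\log n$.

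\emph{The case $\alpha>\alpha_c$, upper bound.} Choose $\eta\in(0,1/4]$ such that $\beta:=(1-\eta)\alpha-\eta>\alpha_c$. Then choose $H$ with $N_{w^0}(H)<\beta H$. Let $\cL$ consist of the sets of positive differences of all $J\subseteq[H]$ with $|J|\ge\beta H$, and let $\tau=\eta2^{-H-3}$.

To check admissibility, let $|Q|\ge(\beta+\eta)n$. On average, a window of $H$ consecutive times contains at least $(\beta+\eta-o(1))H$ points of $Q$. So at least a fraction $\eta/2$ of the windows contain $\beta H$ points or more. By the pigeonhole principle, a single pattern $J$ occurs in at least $2\tau n$ of these windows. Each positive difference $h$ of $J$ then has $|Q\cap(Q+h)|\ge2\tau n$.

No $J\subseteq[H]$ with $|J|\ge\beta H$ is blind for $w^0$. So for every $L\in\cL$, the linear map $\Delta\mapsto(g_h(\Delta;w))_{h\in L}$ is injective at $w=w^0$. There are finitely many such maps, and their entries are polynomials in $w$. Hence, if $U$ is small enough, there is $c>0$ with $\max_{h\in L}|g_h(\Delta;w)|\ge c\norm\Delta_2$ for all $w\in U$, $L\in\cL$ and $\Delta$. By \eqref{eq:output}, the error of \dse\ is at most $256/(c\tau^2\log n)$.
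\end{proof}

\subsection{Values of the Critical Density}
\begin{proof}[Proof of Proposition~\ref{prop:ac}]
(a) A set $J\subseteq[H]$ with $2|J|>H+d$ has each of $1,\dots,d$ as a difference. Since $g_{1:d}=0$ forces $\Delta=0$, such a set is not blind. So $\alpha_c\le1/2$. If $w_d=0$, then $\zeta A_w(\zeta)$ has degree at most $d$. Its coefficients give a $\Delta$ with response $g(\zeta)=\zeta$, so every finite set of odd integers is blind.

(b) As $\Delta$ varies, $(g_h)_{h\ge1}$ ranges over all real solutions of $g_h=\sum_jw_jg_{h-j}$, $h>d$. Since $w_d\ne0$, these are the real sequences $\sum_ip_i(h)\lambda_i^h$, where the $\lambda_i$ are the distinct poles and $p_i$ is a polynomial of degree less than the multiplicity of $\lambda_i$. If $\lambda^q=\lambda'^q$, then the real or the imaginary part of $\lambda^h-\lambda'^h$ is a nonzero solution that vanishes at all multiples of $q$. Hence $\alpha_c\ge1/q$.

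Now suppose that no ratio of distinct poles is a root of unity, and that $\alpha_c>0$. Szemer\'edi's theorem \cite{Sz} states that, for large $H$, every subset of $[H]$ of a given positive density contains an arithmetic progression of a given length. So some blind set contains a progression of length $d+1$, with step $q$ say. Its witness has $g_q=g_{2q}=\dots=g_{dq}=0$. The sequence $j\mapsto g_{jq}=\sum_ip_i(jq)(\lambda_i^q)^j$ satisfies a recurrence of order $d$, so it vanishes identically. The numbers $\lambda_i^q$ are distinct and nonzero, so every $p_i$ is zero. This gives $\Delta=0$, a contradiction.

(c) The ratio of the poles is $e^{2\pi ix}$, so (b) settles the irrational case and gives $\alpha_c\ge1/q$ for $x=p/q$. A nonzero response is a multiple of $r^h\sin(\pi xh+\theta)$ for some $\theta$, so any two of its zeros differ by a multiple of $q$. If $s<t<u$ lie in a blind set, then $t-s$, $u-t$ and $u-s$ are zeros. Hence $q$ divides both $t-s$ and $u-t$. A blind set with at least three elements therefore lies in one residue class modulo $q$, and $\alpha_c\le1/q$.
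\end{proof}

\end{document}
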